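# Tight Regret Bounds for the Dueling Dice Problem

Claude

*Autonomous unpublished manuscript*

**SUMMARY** In the dueling dice problem of Lu, Hatano, Kijima and Takimoto, a die is a set of $m$ out of $n$ totally ordered arms, and a duel of two dice is a noisy comparison of a uniformly random arm from each. They bounded the sample complexity of finding the best $m$ arms and left the regret open. This paper determines, up to a constant factor, the worst-case coefficient of $\log T$ in the regret against the die of the best $m$ arms. For $m<n$ and a gap parameter $h\le 1/8$, it is
$$\Phi=\sum_{k=1}^{n-m}\min\left\{\frac{\sqrt m}{h},\ \frac{m}{\min\{k,m\}\,h^2}\right\}.$$
This equals $(n-m)\sqrt m/h$ for $h\le1/\sqrt m$, and is $\Theta(n+m\log m)$ for constant $h$ and $n\ge 2m$. Our lower bound $\Omega(\Phi\log T)$ holds for every $T\ge(n/h)^4$, even under strong stochastic transitivity (SST) of the arms. We give two algorithms that know $T$ but not $h$. One has regret $\mathrm O(\Phi\log nT)$ under SST. The other needs only the total order, and has regret $\mathrm O(\Phi\log T)$ plus a polynomial in $n$ and $1/h$.

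***key words:*** *dueling dice problem, dueling bandit problem, regret lower bound*

## 1. Introduction

The regret of the $n$-armed dueling bandit problem is well understood. Yue et al. [14] showed that it is of order $nh^{-1}\log T$ in the worst case for a gap $h$ and a large number $T$ of rounds, under strong stochastic transitivity and the stochastic triangle inequality. Komiyama et al. [8] found the optimal coefficient of $\log T$ assuming only a Condorcet winner arm.

Several models let the learner play sets of arms. Saha and Gopalan [12] gave logarithmic regret bounds for playing the best $m$ arms in the multinomial logit model, where a random ranking of the played set is observed. Alatur et al. [1] studied adversarial rewards when the reward of one random member of the set is observed. Cesa-Bianchi and Papini [3] recently proved a nearly matching lower bound of order $\sqrt T$ for that model. Cohen et al. [4] studied identification from duels of disjoint teams.

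We here review Lu et al. [11], the closest work to ours. In their *dueling dice problem*, the learner chooses two $m$-subsets of the arms in each round, and observes a random arm of each together with the result of their comparison. Assuming a total order over arms with an unknown gap $h$, they identify the best $m$ arms with probability $1-\gamma$ by
$$\mathrm O\big(nh^{-2}(\log\log h^{-1}+\log nm^2\gamma^{-1})\,m\log m\big)\tag{1}$$
duels in expectation, and they propose a regret analysis as future work. Running their algorithm with $\gamma=1/T$ and then playing its output gives regret $\mathrm O(nh^{-2}m\log m\log T)$ as $T\to\infty$. Treating each die as an arm and applying the usual bounds gives a sum over all $\binom nm$ dice. We know of no earlier regret lower bound that reflects the number of faces.

**(1) Our result.**

Let $1\le m<n$, $K=n-m$ and $0<h\le1$. Define
$$w_k=\min\left\{\frac{\sqrt m}{h},\ \frac{m}{\min\{k,m\}\,h^2}\right\}\quad(k\ge1),\qquad \Phi=\Phi(h)=\sum_{k=1}^{K}w_k .$$
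Evaluating the sum gives
$$\Phi=\begin{cases}(n-m)\sqrt m/h&\text{if }h\le1/\sqrt m,\\ \Theta\big(h^{-2}(n+m\log(h\sqrt m))\big)&\text{if }h>1/\sqrt m\text{ and }n\ge2m.\end{cases}$$
We prove three bounds on the regret against the die of the best $m$ arms. The algorithms receive $T$ but not $h$.

- If $h\le1/8$ and $T\ge(n/h)^4$, every algorithm has regret $\Omega(\Phi\log T)$ on some instance of gap $h$ whose arms satisfy both assumptions of Yue et al. (Theorem 3.1).
- Under strong stochastic transitivity of the arms, regret $\mathrm O(\Phi\log nT)$ is achievable for every $T$ (Theorem 4.1).
- Under only the assumptions of [11], regret $\mathrm O(\Phi\log T+n^3m^2h^{-2}\log(n/h))$ is achievable (Theorem 5.1).

Thus, for $n\ge 2m$ and a small gap, dice cost a factor $\sqrt m$ more than ordinary duels. For a constant gap, the factor $m\log m$ coming from (1) becomes an additive term in the coefficient of $\log T$, and that term cannot be removed. We also prove a trade-off between the speed of identification and its regret (Proposition 3.4).

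The lower bound follows the change-of-measure method of Graves and Lai [5]. Our contribution there is the instance and the weights $w_k$. The first algorithm combines scores against a random opponent [15] with successive acceptance and rejection [2], which is also used for regret in combinatorial bandits [13]. The second follows the scheme of estimating, planning and verifying in [6], [9], with a plan designed for dice.

## 2. Preliminary

### 2.1 Stochastic $n$-armed dueling bandit problem

Arm $i\in[n]$ beats arm $j$ with probability $\mu_{ij}=1-\mu_{ji}$. We work with the *margins* $a_{ij}=\mu_{ij}-\mu_{ji}$, and write $a(X,Y)=\sum_{i\in X,j\in Y}a_{ij}$.

An *instance* is a skew-symmetric matrix $A=(a_{ij})$ with entries in $[-1,1]$ such that the relation $i\succ j\iff a_{ij}>0$ is a strict total order. Its *gap* is $\min_{i\ne j}|a_{ij}|$. Let $\mathcal M(h)$ be the set of instances with gap at least $h$.

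An instance satisfies *strong stochastic transitivity* (SST) if $a_{il}\ge\max\{a_{ij},a_{jl}\}$ whenever $i\succ j\succ l$. It satisfies the *stochastic triangle inequality* (STI) if $a_{il}\le a_{ij}+a_{jl}$ for all such triples. Logarithms are natural, and implied constants are absolute.

### 2.2 Regret in the dueling dice problem

A *die* is an $m$-subset of $[n]$. In a duel of dice $\alpha$ and $\beta$, which may overlap, casts $I\in\alpha$ and $J\in\beta$ are drawn independently and uniformly. The learner observes $I$, $J$ and a result $\xi\in\{-1,1\}$ with mean $a_{IJ}$. Hence $\alpha$ wins with probability $\frac12+a(\alpha,\beta)/(2m^2)$.

**Definition 2.1 (regret):** Let $\alpha^*$ consist of the best $m$ arms. Put
$$\rho(\alpha)=\frac{\max\{0,a(\alpha^*,\alpha)\}}{m^2},\qquad r(\alpha,\beta)=\frac{\rho(\alpha)+\rho(\beta)}2 .$$
The regret of a learner who plays $(\alpha_t,\beta_t)$ in round $t$ is $R(T)=\mathbb E\sum_{t\le T}r(\alpha_t,\beta_t)$.

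If $\alpha^*$ is the Condorcet winner die, meaning that it beats every other die with probability above $1/2$, then $r(\alpha,\beta)=\mathbb P(\alpha^*\text{ beats }\alpha)+\mathbb P(\alpha^*\text{ beats }\beta)-1$. This is the usual dueling regret.

Contrary to a statement in [11], a total order alone does not make $\alpha^*$ the Condorcet winner. For example, if $a_{12}=1/2$ and $a_{13}=a_{23}=1/8$, then $a(\{1,2\},\{1,3\})=-1/4$. The positive part in $\rho$ gives the learner no credit for beating $\alpha^*$, so our upper bounds also hold without it. By Lemma 2.2 below, it plays no role in our lower bounds.

Let $c(j)=a(\alpha^*,j)/m\in[-1,1]$. Since $a(\alpha^*,\alpha^*)=0$, we have
$$\frac{a(\alpha^*,\alpha)}m=\sum_{j\in\alpha\setminus\alpha^*}c(j)-\sum_{i\in\alpha^*\setminus\alpha}c(i),\qquad\text{and so}\qquad \rho(\alpha)\le\frac{2|\alpha\setminus\alpha^*|}m.\tag{2}$$

**Lemma 2.2:** Let $A\in\mathcal M(h)$ satisfy SST, and let $i\succ j$. Then $a_{il}-a_{jl}\ge0$ for every $l$, and $a_{il}-a_{jl}\ge h$ if $i\succeq l\succeq j$. Moreover, $\rho(\alpha)\ge h/m^2$ for every $\alpha\ne\alpha^*$.

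**Proof:** The cases $l\succ i$ and $j\succ l$ follow from SST. Otherwise $a_{il}\ge0\ge a_{jl}$, and at least one of them is nonzero. For $i\in\alpha^*$ and $j\notin\alpha^*$, summing over $l\in\alpha^*$ gives $c(j)-c(i)\ge h/m$. The last claim follows from (2). ∎

SST of the arms does not make the dice transitive. With $a_{ij}=h$ for all $i<j$, the classical dice $\{2,4,9\}$, $\{1,6,8\}$ and $\{3,5,7\}$ form a cycle.

## 3. Regret Lower Bound

**Theorem 3.1:** Let $1\le m<n$, $0<h\le1/8$ and $T\ge(n/h)^4$. For every algorithm, even one that knows $h$ and $T$, there is an instance of gap $h$ satisfying SST and STI on which
$$R(T)\ge\frac{\Phi\log T}{3000}.$$

Roughly speaking, our instance has $m-1$ clearly good arms, and the others compete for the last face. Each inferior competitor loses to the good arms by an extra margin $d$. If it occupies the last face, a duel costs about $d/m$ and gives information about $(h^2+md^2)/m^2$ on it. The choice $d=h/\sqrt m$ makes the ratio of order $\sqrt m/h$. The learner may instead give $k$ faces to competitors, but then she drops good arms and pays about $m/(kh^2)$ per competitor.

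### 3.1 Construction

Call the arms $1,\dots,m-1$ the *core*, and the arms $m+k$ with $0\le k\le K$ the *contenders*. Fix numbers $0=d_0\le d_1\le\dots\le d_K\le h\le1/8$. Define $A^0$ by
$$a_{ij}=h\quad(i<j,\text{ both core or both contenders}),\qquad a_{i,m+k}=\tfrac14+d_k\quad(i\text{ core}).$$
For $1\le k\le K$, obtain $A^k$ from $A^0$ by resetting
$$a_{i,m+k}=\tfrac14\quad(i\text{ core}),\qquad a_{m+k,m+l}=h\quad(0\le l<k),$$
together with the transposed entries. In $A^k$, arm $m+k$ is the best contender, so the best die is $[m-1]\cup\{m+k\}$.

Every $A^k$ with $0\le k\le K$ has gap $h$ and satisfies SST and STI. To see this, take $i\succ j\succ l$.

- If the three arms lie in one group, all three margins are $h$.
- If only $l$ is a contender, then $a_{il}=a_{jl}\ge h=a_{ij}$.
- If only $i$ is in the core, then $a_{jl}=h\le a_{ij}\le a_{il}\le a_{ij}+h$.

### 3.2 Analysis of a single duel

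For a die $\alpha$, let $q(\alpha)\in[m]$ be its number of contenders, and let $d(\alpha)=\sum_{k:\,m+k\in\alpha}d_k$. In this subsection, $\rho$ and $r$ refer to $A^0$.

**Lemma 3.2:** Every die satisfies $m\rho(\alpha)\ge d(\alpha)+(q(\alpha)-1)/8$.

**Proof:** We have $c(m)=(m-1)/(4m)$. For $k\ge1$,
$$c(m+k)-c(m)=\frac{(m-1)d_k+h}{m}\ge d_k.$$
For a core arm $i$, we have $c(i)\le h-1/(4m)$, so $c(m)-c(i)\ge1/4-h\ge1/8$. The two sums in (2) have equally many terms, so we may subtract $c(m)$ from every term. The claim follows because $\alpha$ omits exactly $q(\alpha)-1$ core arms. ∎

Let $D_k(\alpha,\beta)$ be the Kullback–Leibler divergence $\mathrm{KL}(P\,\|\,P')$, where $P$ and $P'$ are the laws of the observation $(I,J,\xi)$ under $A^0$ and $A^k$. The casts have the same law in both instances. For two $\pm1$ variables with means $a$ and $a'$, where $|a'|\le1/2$, the $\chi^2$ bound shows that the divergence is at most
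$$\frac{(a-a')^2}{1-a'^2}\le\frac43(a-a')^2 .$$
Only margins involving $m+k$ differ between $A^0$ and $A^k$. They differ by $d_k$ against the core, and by $2h$ against $k$ contenders. Therefore $D_k(\alpha,\beta)\le F_k(\alpha,\beta)+F_k(\beta,\alpha)$, where
$$F_k(\alpha,\beta)=\mathbb 1\{m+k\in\alpha\}\,\frac{4}{3m^2}\Big(md_k^2+4h^2\min\{k,q(\beta)\}\Big).\tag{3}$$

**Lemma 3.3:** For $1\le k\le K$, choose
$$d_k=\frac1{w_k}=\max\left\{\frac h{\sqrt m},\ \frac{\min\{k,m\}h^2}{m}\right\}.$$
Then $\sum_{k=1}^Kw_kD_k(\alpha,\beta)\le171\,r(\alpha,\beta)$ for every pair of dice.

**Proof:** These $d_k$ are nondecreasing and at most $h$, as the construction requires. By (3),
$$\sum_kw_kF_k(\alpha,\beta)=\frac4{3m}\sum_{k\ge1:\ m+k\in\alpha}(d_k+4e_k),\qquad e_k=\frac{h^2\min\{k,q(\beta)\}}{md_k}.$$
If $q(\beta)=1$, then $e_k\le d_k$ because $d_k^2\ge h^2/m$. If $q(\beta)\ge2$, we use $e_k\le1$, which follows from $q(\beta)\le m$. In that case the number of terms is at most $q(\alpha)\le q(\alpha)+q(\beta)-2$. In both cases,
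$$\sum_kw_kF_k(\alpha,\beta)\le\frac4{3m}\Big(5d(\alpha)+4\big(q(\alpha)+q(\beta)-2\big)\Big).$$
Add the same inequality with the dice exchanged. By Lemma 3.2, the total is at most
$$\frac43\cdot64\big(\rho(\alpha)+\rho(\beta)\big)=\frac{512}3\,r(\alpha,\beta).\qquad∎$$

### 3.3 Proof of Theorem 3.1

**Proof:** Choose $d_k$ as in Lemma 3.3. Let $R_k$ be the regret on $A^k$, let $\bar R=\max_{0\le k\le K}R_k$, and put $\mathcal D_k=\mathbb E_0\sum_{t\le T}D_k(\alpha_t,\beta_t)$. Lemma 3.3 gives
$$\sum_{k=1}^Kw_k\mathcal D_k\le171R_0.\tag{4}$$
Let $E$ be the event that $\alpha_t=[m]$ in at least $T/2$ rounds. By Lemma 2.2 and Lemma A.1 in the Appendix, for every $k\ge1$,
$$2\bar R\ge R_0+R_k\ge\frac{Th}{4m^2}\big(\mathbb P_0(E^c)+\mathbb P_k(E)\big)\ge\frac{Th}{8m^2}e^{-\mathcal D_k}.$$

Suppose that $\bar R<\Phi\log T/3000$. Using $\Phi\le n^{3/2}/h$, $\log T\le16T^{1/16}$ and $T\ge(n/h)^4$, we get
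$$\frac{16m^2\bar R}{h}\le n^{7/2}h^{-2}T^{1/16}\le T^{15/16}.$$
Hence $\mathcal D_k\ge(\log T)/16$ for every $k$. Now (4) gives $R_0\ge\Phi\log T/2736$, a contradiction. ∎

### 3.4 The regret of fast identification

**Proposition 3.4:** Let $1\le m<n$, $0<h\le1/8$ and $0<\gamma<1/4$. Suppose that on every instance of gap $h$ satisfying SST and STI, an algorithm stops almost surely and outputs $\alpha^*$ with probability at least $1-\gamma$. Then on one such instance, its number of duels $\sigma$ and its regret $R=\mathbb E\sum_{t\le\sigma}r(\alpha_t,\beta_t)$ satisfy
$$\frac{\mathbb E[\sigma]}{m^2}+16R\ \ge\ \frac{K}{11h^2}\log\frac1{4\gamma}.$$

**Proof:** Take $A^0$ with all $d_k=0$. We may assume $\mathbb E_0[\sigma]<\infty$. By Lemma 3.2,
$$q(\alpha)q(\beta)\le1+m\big(q(\alpha)+q(\beta)-2\big)\le1+16m^2r(\alpha,\beta).$$
Thus (3) gives
$$\sum_kD_k(\alpha,\beta)\le\frac{32h^2}{3m^2}\,q(\alpha)q(\beta)\le11h^2\Big(\frac1{m^2}+16r(\alpha,\beta)\Big).$$
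Lemma A.1, applied to the event that the output is $[m]$, gives $\mathbb E_0\sum_{t\le\sigma}D_k(\alpha_t,\beta_t)\ge\log\frac1{4\gamma}$. Summing over $k$ proves the claim. ∎

In particular, let $n\ge2m$, let $m$ exceed an absolute constant, and let $\gamma$ be small enough depending on $n,m,h$. Then any algorithm meeting the sample bound (1) has $R=\Omega(nh^{-2}\log\gamma^{-1})$ on this instance. For $h\le1/\sqrt m$, the coefficient $nh^{-2}$ exceeds $\Phi$ by a factor of at least $1/(h\sqrt m)$.

## 4. Dice Race Algorithm

In this section, we match Theorem 3.1 under SST.

Algorithm 1 keeps a set $S$ of accepted arms and a set $U$ of undecided arms. Throughout the section, $s=m-|S|$ and $k=|U|$ denote current values. The state is *open* if $0<s<k$, and *closed* otherwise. An iteration of the while loop is a *stage*.

A stage alternates two kinds of races with a doubling budget $\lambda$. A *narrow* race keeps all accepted arms on the dice. A *wide* race fills the dice with as many undecided arms as possible.

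**Theorem 4.1:** For $1\le m<n$, every $T\ge1$ and every $A\in\mathcal M(h)$ satisfying SST, Algorithm 1 has regret $\mathrm O(\Phi\log nT)$.

**Algorithm 1** Dice Race (halts after $T$ duels)

```
1: S ← ∅, U ← [n], L ← log(4nT²).
2: while the state is open do
3:    k₀ ← k, u ← k − s.
4:    for λ = 1, 2, 4, ... do
5:       Race(narrow, λ). If closed or k ≤ k₀/2, leave the for loop.
6:       Race(wide, λ).   If closed or k ≤ k₀/2, leave the for loop.
7: α ← S if s = 0, and α ← S ∪ U otherwise.
8: Duel (α, α) in all remaining rounds.
```

**Algorithm 2** Race(mode, $\lambda$)

```
1: if narrow: b₀ ← s,           τ ← ⌈λ² L m k₀ / b₀⌉.
2: if wide:   b₀ ← min{m, k₀},  τ ← ⌈λ L m u / b₀⌉.
3: v ← 2τ b₀² / (m² k₀),  λ' ← max{1, √(v/L)},  Z ← 0,  Z' ← 0.
4: repeat τ times
5:    b ← s if narrow, and b ← min{m, k} if wide.
6:    Draw α and β independently, each consisting of a uniformly
      random b-subset of U and m − b arms of S.
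7:    Duel (α, β), and observe I, J, ξ.
8:    if narrow and I ∈ U:  Z(I) ← Z(I) + b₀ξ/(4s).
9:    if I, J ∈ U:          Z'(I) ← Z'(I) + ξ.
10:   Prune(Z, 4λL), and then Prune(Z', 4λ'L).
11:   if closed, or k ≤ k₀/2, or (narrow and s ≤ b₀/4):
         interrupt the race.
```

**Algorithm 3** Prune($Z,W$)

```
1: if the state is closed, return.
2: Let z and z' be the s-th and (s+1)-th largest values of Z on U.
3: Simultaneously move every i ∈ U with Z(i) > z' + W to S,
   and discard every i ∈ U with Z(i) < z − W.
```

Prune accepts at most $s$ arms and discards at most $k-s$ others. Hence $0\le s\le k$ always holds, and neither $s$ nor $k-s$ increases. If the state is still open after Prune, the scores of the undecided arms differ by at most $2W$. Line 6 of Algorithm 2 is feasible since $s\le b\le\min\{m,k\}$.

### 4.1 Analysis of Algorithm 2

Call a state *correct* if $S\subseteq\alpha^*\subseteq S\cup U$. The *cost* of a round is the conditional expectation of $r(\alpha,\beta)$ given the earlier rounds. Put $\kappa=768$.

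**Lemma 4.2:** Under the assumptions of Theorem 4.1, with probability at least $1-1/T$, all of the following hold.

1. The state is always correct.
2. A narrow race costs at most $56u\lambda L$, and a wide race at most $4u\lambda L$.
3. A narrow race with $\lambda\sqrt{b_0}\ge\kappa\sqrt m/h$ does not finish without an interruption. The same holds for a wide race with $\lambda u\ge\kappa^2\max\{m,k_0\}/h^2$.

**Proof:** We prove the correctness first, and then the cost and the progress.

**(1) Correctness:**

At the start of each round of a race, $k_0/2<k\le k_0$ and $b_0/4<b\le b_0$. Given the past, $I$ and $J$ are independent, and each equals a given arm of $U$ with probability $b/(mk)$. Let $g(i)=\mathbb E[a_{iJ}\mid\text{past}]$. For $i\in U$, the increments of the scores lie in $[-1,1]$ and have the following conditional moments.

| score | mean | second moment |
|---|---|---|
| $Z(i)$, narrow race | $\dfrac{b_0\,g(i)}{4mk}$ | $\dfrac{b_0^2}{16smk}\le\dfrac{b_0}{2mk_0}$ |
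| $Z'(i)$ | $\Big(\dfrac b{mk}\Big)^2a(i,U)$ | $\dfrac{b^2}{m^2k}\le\dfrac{2b_0^2}{m^2k_0}$ |

Both arguments of the ceilings defining $\tau$ are at least 1, so rounding at most doubles them. The second moments over a race therefore sum to at most $\lambda^2L$ and $v\le\lambda'^2L$, respectively.

Let $G(i)$ and $G'(i)$ be the running sums of the conditional means within the race. In a wide race, $Z=G=0$. There are at most $T$ races. By Lemma A.2 and a union bound, with probability at least $1-4nTe^{-L}=1-1/T$,
$$|Z(i)-G(i)|\le2\lambda L,\qquad|Z'(i)-G'(i)|\le2\lambda'L\tag{5}$$
hold for all arms at all times. We assume (5) from now on.

By Lemma 2.2, undecided arms $i\succ j$ satisfy $G(i)\ge G(j)$ and $G'(i)\ge G'(j)$. So in either call of Prune, an arm whose score exceeds that of another by more than $W$ is the better of the two. An accepted arm is thus better than $k-s$ undecided arms, and a discarded arm is worse than $s$ of them. This preserves correctness.

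**(2) Cost:**

In a narrow race, $I$ and $J$ are conditionally i.i.d., so $a_{IJ}$ has conditional mean zero. That is,
$$\frac1m\sum_{i\in S}g(i)+\frac s{mk}\sum_{i\in U}g(i)=0 .$$
The cost of the round is $\frac1m\sum_{i\in\alpha^*}g(i)$. Subtracting the last display and using $|U\cap\alpha^*|=s$, we see that it equals
$$\frac1{mk}\sum_{i\in U\cap\alpha^*}\ \sum_{j\in U\setminus\alpha^*}\big(g(i)-g(j)\big).$$
Hence the race costs $\frac4{b_0}\sum_{(i,j)}(G(i)-G(j))$. The sum is over the at most $b_0u$ pairs $i\in\alpha^*$, $j\notin\alpha^*$ that are undecided when the race begins. Each term is evaluated after the last round of the race that starts with both arms in $U$.

At the start of that round, $Z(i)-Z(j)\le8\lambda L$, so $G(i)-G(j)\le12\lambda L$ by (5). The round adds at most $2\le2\lambda L$. The race therefore costs at most $56u\lambda L$.

In a wide race, a round costs at most $2b_0/m$ by (2), and $\tau\le2\lambda Lmu/b_0$. The race costs at most $4u\lambda L$.

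**(3) Progress:**

Suppose that a race finishes without an interruption. Then the state is open and more than $k_0/2$ arms remain undecided. Let $i$ and $j$ be the best and the worst of them. By Lemma 2.2, $a(i,U)-a(j,U)>hk_0/2$ in every round of the race. Thus
$$G'(i)-G'(j)>\tau\Big(\frac{b_0}{4mk_0}\Big)^2\frac{hk_0}2=\frac{vh}{64}.$$
Both arms survived Prune, so (5) gives $G'(i)-G'(j)\le12\lambda'L$. If $v\ge(\kappa/h)^2L$, then $vh/64=\lambda'^2Lh/64\ge12\lambda'L$, a contradiction. Hence $v<(\kappa/h)^2L$.

Finally, $v\ge2\lambda^2Lb_0/m$ in a narrow race, and $v\ge2\lambda Lu/\max\{m,k_0\}$ in a wide race. This proves the third claim. ∎

### 4.2 Proof of Theorem 4.1

**Proof:** The failure of Lemma 4.2 contributes at most 1 to the regret, so assume its conclusions. Then line 8 of Algorithm 1 costs nothing.

**(1) Cost of a stage:**

We claim that at the start of every iteration of the for loop,
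$$\lambda\sqrt s\le\frac{2\kappa\sqrt m}h,\qquad\lambda u\le\frac{2\kappa^2\max\{m,k_0\}}{h^2}.\tag{6}$$
Both hold for $\lambda=1$. Suppose that an iteration is followed by another in the same stage. Its wide race was not interrupted, so Lemma 4.2 gives the second inequality for the next iteration.

If $\lambda\sqrt s<\kappa\sqrt m/h$ at its start, the first inequality still holds after $\lambda$ is doubled. Otherwise its narrow race was interrupted. Since the stage continued, $s$ fell by a factor of at least 4. Thus $\lambda\sqrt s$ does not increase from this iteration to the next. This proves (6).

Let $\lambda^*$ and $s^*\ge1$ be the values at the start of the last iteration of the stage. By Lemma 4.2 and (6), the stage costs at most
$$120u\lambda^*L=\mathrm O(L)\cdot\min\left\{\frac uh\sqrt{\frac m{s^*}},\ \frac{\max\{m,k_0\}}{h^2}\right\}.\tag{7}$$

**(2) Sum over stages:**

Notice that $u\le\min\{K,k_0\}$, that $k_0$ at least halves between stages, and that $w_l$ is nonincreasing in $l$.

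If $k_0\le4K$, the minimum in (7) is at most
$$k_0w_{k_0}\le2\sum_{k_0/2<l\le k_0}w_l .$$
These ranges of $l$ are disjoint for different stages. Their total contribution is at most $2\sum_{l\le4K}w_l\le8\Phi$.

If $k_0>4K$, then $s^*>k_0/2-K>k_0/4$, so the minimum is at most $2K\sqrt{m/k_0}/h$. The sum over such stages is $\mathrm O(\sqrt{Km}/h)$, and
$$\frac{\sqrt{Km}}h\le\min\left\{\frac{K\sqrt m}h,\ \frac{\max\{m,K\}}{h^2}\right\}=Kw_K\le\Phi.$$
The regret is therefore $\mathrm O(\Phi L)$. ∎

## 5. An Algorithm without SST

Without SST, a better arm can have a lower expected score, so the proof of Lemma 4.2 fails. The worst-case coefficient of $\log T$ nevertheless has the same order.

**Theorem 5.1:** For $1\le m<n$, every $T\ge1$ and every $A\in\mathcal M(h)$, Algorithm 4 has regret
$$\mathrm O\big(\Phi\log T+n^3m^2h^{-2}\log(n/h)\big).$$

Algorithm 4 first estimates $A$ at a cost independent of $T$. It then verifies the estimate by a *plan* of cheap duels, defined in Section 5.1. The subroutine Sample$(\alpha,\beta,N)$ duels $\alpha$ with $\beta$ until every pair in $\alpha\times\beta$ has appeared $N$ times. It returns the mean of the first $N$ results of each pair.

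**Algorithm 4** Estimate and Verify (halts after $T$ duels)

```
1: Λ ← 64(nm² + log(32T²)). Fix ⌈n/m⌉ dice covering [n].
2: for η = 1/2, 1/4, 1/8, ... do
3:    V ← 8nm²/η².
4:    Sample(α, β, ⌈32V log(n²V)⌉) for all ordered pairs of covering dice.
5:    Form a skew-symmetric Â, using for each i < j the mean
      from the first call that covers (i, j).
6:    if Â ∈ M(η) then
7:       Sample(α, β, ⌈xΛ/m²⌉) for every (α, β, x) in the plan of (Â, η).
         Let Ã be the collection of the returned means.
8:       if ‖Ã − Â‖ ≤ 1/2, duel the die of the best m arms of Â
         with itself in all remaining rounds.
```

### 5.1 Analysis of the plan

Let $\hat A\in\mathcal M(\eta)$. Relabel the arms so that its order is $1,2,\dots,n$, best first, and put
$$\hat\alpha=[m],\qquad\theta=\eta/\sqrt m,\qquad\hat c(j)=\hat a(\hat\alpha,j)/m.$$
Let $i^\circ$ maximize $\hat c$ over $\hat\alpha$. Call $k\in[K]$ *near* if $\min\{k,m\}\le1/\theta$, and *far* otherwise. In this subsection, $w_k$ is evaluated at gap $\eta$. It equals $1/\theta$ for near $k$, and $1/(\theta^2\min\{k,m\})$ for far $k$.

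The plan is the following list of triples $(\alpha,\beta,x)$, each consisting of two dice and a weight.

- **(P1)** Include $(\hat\alpha,\hat\alpha,4m/\theta^2)$.
- **(P2)** For each near $k$, let $j=m+k$ and $\delta_j=\max\{\theta,\hat c(j)-\hat c(i^\circ)\}$. Include $\big((\hat\alpha\setminus\{i^\circ\})\cup\{j\},\ \hat\alpha,\ 4m/\delta_j^2\big)$.
- **(P3)** Cut the far indices, which form a final segment of $[K]$, into consecutive blocks. A block $Q$ starting at $k$ has parameter $\ell=\min\{k,m\}$ and ends at $\min\{k+\ell-1,K\}$. Complete $\{m+l:l\in Q\}$ to a die $\alpha_Q$, and $\{m+1,\dots,m+\ell\}$ to a die $\beta_Q$, by adding arms of $\hat\alpha$. Include $(\alpha_Q,\hat\alpha,x)$ and $(\alpha_Q,\beta_Q,x)$ with $x=m/(\ell\theta^2)$.

There are at most $2n$ triples, and all weights lie in $[1,4m/\theta^2]$. The total weight is thus at most $V=8nm^2/\eta^2$.

A *cell* is a triple together with a pair $(i,j)\in\alpha\times\beta$. For a function $f$ on cells, define
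$$\|f\|^2=\sum_{\text{cells}}\frac x{m^2}\,f(\text{cell})^2.$$
The collection $\tilde A$ in line 7 is such a function, and we regard a matrix as one through its $(i,j)$ entries.

**Lemma 5.2:** If an instance $A$ satisfies $\|A-\hat A\|\le1$, then $\rho(\hat\alpha)=0$ under $A$.

**Proof:** Take any $j=m+k\in\alpha^*\setminus\hat\alpha$. If $i<j$ and $i\notin\alpha^*$, then $a_{ji}>0$ and $\hat a_{ji}\le-\eta$. Hence
$$(a_{ji}-\hat a_{ji})^2>\eta^2.\tag{8}$$

Suppose that $k$ is far, and let $\ell\le k$ be the parameter of its block. At least $\ell$ arms $i\in[m+\ell]$ lie outside $\alpha^*$, and each satisfies $i<j$. Each such $(j,i)$ occurs in a cell of (P3) with coefficient $x/m^2=1/(\ell\eta^2)$. By (8), $\|A-\hat A\|>1$, a contradiction.

Suppose that $k$ is near and $\delta_j=\theta$. Some $i\in\hat\alpha$ lies outside $\alpha^*$, and $(j,i)$ occurs in a cell of (P2) with coefficient $4/\eta^2$. Again (8) gives a contradiction.

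Hence $k$ is near and $\delta_j=\hat c(j)-\hat c(i^\circ)>\theta$. Let $c'(l)=a(\hat\alpha,l)/m$. By the Cauchy–Schwarz inequality and (P2),
$$\big(c'(j)-\hat c(j)\big)^2\le\frac1m\sum_{i\in\hat\alpha}(a_{ji}-\hat a_{ji})^2\le\frac{\delta_j^2}4 .$$
In the same way, (P1) gives $|c'(i)-\hat c(i)|\le\theta/2$ for every $i\in\hat\alpha$. So $c'(j)-c'(i)\ge(\delta_j-\theta)/2>0$ for every $i\in\hat\alpha$. Since $j$ was arbitrary,
$$\frac{a(\hat\alpha,\alpha^*)}m=\sum_{j\in\alpha^*\setminus\hat\alpha}c'(j)-\sum_{i\in\hat\alpha\setminus\alpha^*}c'(i)\ge0 .$$
Thus $a(\alpha^*,\hat\alpha)\le0$. ∎

**Lemma 5.3:** If $|a_{ij}-\hat a_{ij}|\le\theta/2$ for all $i,j$, then $\sum x\,r(\alpha,\beta)\le12\Phi(\eta)$ under $A$, where the sum is over the plan.

**Proof:** The two matrices define the same order. So $\alpha^*=\hat\alpha$, and (P1) contributes nothing.

By (2), a triple of (P2) has $r\le(\delta_j+\theta)/(2m)\le\delta_j/m$. It contributes at most $4/\delta_j\le4w_k$.

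A triple of (P3) has $r\le2\ell/m$, so each block contributes at most $4/\theta^2$. Every member $l$ of a block has $\min\{l,m\}\le2\ell$. A block with $\ell$ members thus has $\sum_{l\in Q}w_l\ge1/(2\theta^2)$, and contributes at most $8\sum_{l\in Q}w_l$. Only the last block can have fewer members. It contributes at most $4\Phi(\eta)$, because $\Phi(\eta)\ge kw_k\ge1/\theta^2$ for any far $k$. ∎

### 5.2 Proof of Theorem 5.1

**Proof:** Call an iteration of the for loop an *attempt*.

**(1) Correctness:**

Call line 7 *reliable* if $\|\tilde A-A\|\le1/4$. Given the past, its at most $2nm^2$ means are independent. A cell of weight $x$ uses $N\ge x\Lambda/m^2$ results, so
$$\Lambda\|\tilde A-A\|^2\le\sum_{\text{cells}}N(\tilde a-a)^2 .$$
By Lemma A.3 and Markov's inequality, line 7 is unreliable with probability at most
$$2^{nm^2}e^{-\Lambda/64}\le\frac1{32T^2}.$$
If it is reliable and the test in line 8 passes, then $\|A-\hat A\|\le3/4$. By Lemma 5.2, the remaining rounds then have no regret. At most $T$ attempts start within the horizon, so line 8 contributes at most 1 to the regret.

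**(2) Regret of an attempt:**

Since $r\ge0$, we may ignore the horizon when bounding the regret of lines 4 and 7.

Every call of Sample has $N\ge8m$. By the Chernoff bound, the probability that some pair appears fewer than $N$ times in $2m^2N$ duels is at most $m^2e^{-N/4}\le1/2$. So a call takes at most $4m^2N$ duels in expectation. Consequently, line 4 takes $\mathrm O(n^3m^2\eta^{-2}\log(n/\eta))$ duels in expectation, and a triple of weight $x$ takes at most $8x\Lambda$.

Call $\hat A$ *accurate* if all its entries are within $\varepsilon=1/(4\sqrt V)\le\theta/2$ of those of $A$. By Lemma A.3 and a union bound, this fails with probability at most $1/V\le1/64$.

If $\hat A$ is accurate, line 7 has expected regret at most $96\Lambda\Phi(\eta)$ by Lemma 5.3. The inaccurate case contributes at most $(1/V)\cdot8\Lambda V=8\Lambda$. Since $1\le\Phi(\eta)\le n\sqrt m/\eta$, an attempt, given that it is reached, has expected regret $\mathrm O(H(\eta))$ in lines 4 and 7, where
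$$H(\eta)=\Phi(\eta)\log T+n^3m^2\eta^{-2}\log(n/\eta).$$

**(3) Sum over attempts:**

The function $H$ is decreasing, and $2H(\eta)\le H(\eta/2)\le8H(\eta)$ for $\eta\le1$. Let $\eta^*\in(h/4,h/2]$ be a power of $1/2$.

Suppose that $\eta\le\eta^*$ and $\hat A$ is accurate. Then $\hat A\in\mathcal M(\eta)$ and $\|A-\hat A\|\le\varepsilon\sqrt V=1/4$. If line 7 is also reliable, the test passes. So an attempt with $\eta\le\eta^*$ is followed by another with probability at most $1/64+1/32<1/16$. The total regret is at most
$$1+\mathrm O\big(H(\eta^*)\big)\Big(\sum_{p\ge1}2^{-p}+\sum_{p\ge0}(8/16)^p\Big)=\mathrm O\big(H(h)\big).\qquad∎$$

## 6. Concluding Remarks

This paper studied the regret of the dueling dice problem with a known horizon. For $1\le m<n$ and $h\le1/8$, the minimax regret over the SST instances in $\mathcal M(h)$ is $\Theta(\Phi\log T)$ whenever $T\ge(n/h)^4$. Over all of $\mathcal M(h)$, it has the same order once $T$ is large enough for the first term of Theorem 5.1 to dominate.

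We do not know whether the additive term of Theorem 5.1 can be removed. Our bounds concern the worst instance with a given gap, and the optimal coefficient of $\log T$ for each individual instance is left for future work.

## References

[1] P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: The adversarial case. *Journal of Machine Learning Research*, 21, 2020.

[2] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. *Proc. ICML*, 2013.

[3] N. Cesa-Bianchi and M. Papini. $m$-set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.

[4] L. Cohen, U. Schmidt-Kraepelin, and Y. Mansour. Dueling bandits with team comparisons. *Advances in Neural Information Processing Systems*, 34:20633–20644, 2021.

[5] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 35(3):715–743, 1997.

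[6] Z. Karnin. Verification based solution for structured MAB problems. *Advances in Neural Information Processing Systems*, 29, 2016.

[7] E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

[8] J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. *Proc. COLT*, 40:1141–1154, 2015.

[9] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *Proc. AISTATS*, 2017.

[10] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge Univ. Press, 2020.

[11] S. Lu, K. Hatano, S. Kijima, and E. Takimoto. Identification of the strongest die in dueling bandits. *IEICE Trans. Fundamentals*, 2025. DOI:10.1587/transfun.2024EAP1078.

[12] A. Saha and A. Gopalan. Combinatorial bandits with relative feedback. *Advances in Neural Information Processing Systems*, 32, 2019.

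[13] Y. Wen, Y. Han, and Z. Zhou. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992, 2025.

[14] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78(5):1538–1556, 2012.

[15] Y. Yue and T. Joachims. Beat the mean bandit. *Proc. ICML*, 2011.

## Appendix A: Information and concentration inequalities

The following facts are standard. The first combines the Bretagnolle–Huber inequality with the chain rule for divergence.

**Lemma A.1** ([10, Chapters 14 and 15]; see also [7]): Run one algorithm on two instances, with laws $\mathbb P$ and $\mathbb P'$. Let $D(\alpha,\beta)<\infty$ be the divergence of one observation under the first instance relative to the second. Let $\sigma$ be a stopping time that is almost surely finite under both, with $\mathbb E[\sigma]<\infty$. For any event $E$ determined by time $\sigma$,
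$$\mathbb P(E^c)+\mathbb P'(E)\ge\frac12\exp\Big(-\mathbb E\sum_{t\le\sigma}D(\alpha_t,\beta_t)\Big).$$

**Lemma A.2:** Let $Y_t\in[-1,1]$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $\sum_t\mathbb E[Y_t^2\mid\mathcal F_{t-1}]\le\lambda^2L$, where $\lambda\ge1$. Put $M_t=\sum_{t'\le t}(Y_{t'}-\mathbb E[Y_{t'}\mid\mathcal F_{t'-1}])$. Then
$$\mathbb P\big(\exists t:|M_t|>2\lambda L\big)\le2e^{-L}.$$

**Proof:** Let $z=\pm1/\lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process
$$\exp\Big(zM_t-z^2\sum_{t'\le t}\mathbb E[Y_{t'}^2\mid\mathcal F_{t'-1}]\Big)$$
is a nonnegative supermartingale. By Ville's inequality, it exceeds $e^L$ with probability at most $e^{-L}$. Otherwise $zM_t\le2L$ for all $t$. ∎

**Lemma A.3:** Let $\tilde a$ be the mean of $N$ independent $\pm1$ variables with expectation $a$. Then
$$\mathbb P(|\tilde a-a|>\varepsilon)\le2e^{-N\varepsilon^2/2},\qquad\mathbb E\,e^{N(\tilde a-a)^2/4}\le\sqrt2 .$$

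**Proof:** The first claim is Hoeffding's inequality. By Hoeffding's lemma, $Y=\sqrt N(\tilde a-a)$ satisfies $\mathbb Ee^{zY}\le e^{z^2/2}$ for all real $z$. For an independent standard normal variable $\zeta$, we get $\mathbb Ee^{Y^2/4}=\mathbb Ee^{\zeta Y/\sqrt2}\le\mathbb Ee^{\zeta^2/4}=\sqrt2$. ∎
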